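# Free energy, metastability, and pinning in symmetric Nash equilibria of the finite-player Ising game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ferromagnetic Ising game with entropic control cost for a large but finite number $N$ of players. We treat every stationary Markov Nash equilibrium that is symmetric under permutations of the players. At every temperature, each subsequential limit of the free energy belongs to a family labeled by one number, the watershed of the magnetization dynamics. Below the critical temperature, the relaxation time of the magnetization grows exponentially in $N$, at a rate that we compute from the watershed. The discreteness of the population pins the watershed: for any $\xi_0<1$, at low enough temperature and for large enough $N$, there are at least $\lfloor \xi_0N\rfloor$ equilibria, and every watershed in $[-\xi_0,\xi_0]$ occurs in the limit. We also obtain the limiting fluctuations and the finite-size form of critical slowing down.

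## I. Introduction

A large population of optimizing agents can order collectively, much as a magnet does. Mean-field game (MFG) theory [1,2] describes such a population when it is infinite, and ordering transitions have been found in Kuramoto and two-state games [3,4]. Hiura, Koike, and Kanazawa [5] recently introduced an Ising game with a relative-entropy control cost. They showed that its stationary MFG equilibria obey detailed balance and undergo a second-order transition, and they derived critical slowing down near the transition. Their passage from finitely many players to the MFG is heuristic. They left fluctuations, metastability, and equilibrium selection in the finite-player game as open problems.

Over a finite horizon, the large-population limit is well understood when the master equation has a smooth solution, as it does under monotonicity [6–8]. Large deviations of invariant measures are known for approximate equilibria built from the mean-field solution [9]. For ferromagnetic two-state games, the closest results are due to Cecchin, Dai Pra, Fischer, and Pelino [10] and to Bayraktar and Zhang [11], the latter addressing a conjecture of Ref. [12]. They prove that the finite game selects the entropy solution, in which the initial majority prevails. These selection theorems assume a finite horizon and no spontaneous flips, so the population never crosses the shock of the master equation. In the Ising game it does cross, and the crossings govern the stationary distribution.

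In this paper, we extend the results of Ref. [5] on the Ising game to the exact stationary, permutation-symmetric equilibria of the $N$-player game. We find the form of all their limiting free energies and the exponential rate of metastable relaxation (Theorem 1). We then show that selection fails at low temperature: the game has at least of order $N$ equilibria and a continuum of thermodynamic limits (Theorem 2). Finally, we obtain the fluctuations and the critical finite-size scaling (Theorem 3). The critical exponents are those of the Curie–Weiss model [13,14]. In that model the flip rates are prescribed, whereas here they solve a nonlinear system that may have many solutions.

Section II sets up the game and the mean-field quantities. Section III states the theorems, and Section IV lists what remains open. The proofs are in the Appendices.

## II. General structure

### A. Finite-player game

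Fix $r,J,\beta>0$. Player $i$ flips a spin $S_i\in\{\pm1\}$ at rate $e^{\alpha_i}$, where $\alpha_i$ is a Markov feedback control, and minimizes
$$
\mathbb E\int_0^\infty e^{-rt}\Big[-\frac{J}{2N}S_i\sum_{j\ne i}S_j+\frac2\beta\big(\alpha_ie^{\alpha_i}-e^{\alpha_i}+1\big)\Big]dt. \tag{1}
$$
We write
$$
K=\frac{\beta J}2,\quad n=N-1,\quad x_k=\frac{2k-n}N,\quad m_j=\frac{2j-N}N,\quad \nabla w_k=w_{k+1}-w_k .
$$

A stationary, permutation-symmetric strategy is a *field* $\tilde h=(\tilde h_0,\dots,\tilde h_n)$. A player with spin $s$ who sees $k$ up spins among the others flips at rate $e^{-s\tilde h_k}$.

Suppose all players but one use $\tilde h$. Let $u_k^\pm$ be $\beta/2$ times the value function of the remaining player, and put $h_k=u_k^--u_k^+$. The Hamilton–Jacobi–Bellman (HJB) equation of Ref. [5] becomes
$$
ru_k^\pm-f^\pm(x_k,h_k)=\lambda_k^\pm\nabla u_k^\pm-\mu_k^\pm\nabla u_{k-1}^\pm, \tag{2}
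$$
where $f^\pm(x,h)=\mp Kx/2+1-e^{\mp h}$ and
$$
\lambda_k^+=(n-k)e^{\tilde h_{k+1}},\quad \mu_k^+=ke^{-\tilde h_k},\quad
\lambda_k^-=(n-k)e^{\tilde h_k},\quad \mu_k^-=ke^{-\tilde h_{k-1}}.
$$
Terms with a zero prefactor are omitted. By standard discounted control theory, Eq. (2) has a unique solution, and $h$ is the unique stationary best response. The maximum principle gives $|u^\pm_k|\le K/(2r)$, so $|h_k|\le K/r$.

The field is a Markov perfect Nash equilibrium exactly when $\tilde h=h$. We then call it a *symmetric equilibrium*. It is *flip-invariant* if also $h_{n-k}=-h_k$.

The reflection $(u_k^\pm,\tilde h_k)\mapsto(u^\mp_{n-k},-\tilde h_{n-k})$ preserves Eq. (2). The map $\tilde h\mapsto h$ is continuous, by uniqueness and boundedness. Brouwer's theorem therefore gives a flip-invariant symmetric equilibrium for every $N$.

### B. Gibbsian structure and detailed balance

Let $j(\mathbf s)$ be the number of up spins. For a symmetric equilibrium, set
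$$
W_N(\mathbf s)=-\frac2\beta\sum_{k<j(\mathbf s)}h_k .
$$
A flip changes $W_N$ by exactly the change in the value function of the flipping player. Hence the $N$-spin process satisfies detailed balance with respect to $e^{-\beta W_N}$.

The magnetization $M_N=N^{-1}\sum_iS_i$ is a birth–death chain with stationary law
$$
\pi_j=\mathbb P(M_N=m_j)\propto\binom Nj\exp\Big(2\sum_{k<j}h_k\Big). \tag{3}
$$
Its *relaxation time* $\tau_N$ is its inverse spectral gap:
$$
\frac1{\tau_N}=\min_\varphi\frac{\mathcal D(\varphi)}{\operatorname{Var}_\pi\varphi},\qquad
\mathcal D(\varphi)=\sum_{k=0}^n c_k(\nabla\varphi_k)^2, \tag{4}
$$
where $c_k=\pi_k(N-k)e^{h_k}=\pi_{k+1}(k+1)e^{-h_k}$.

### C. Mean-field game

With $h=-\Delta$ in the notation of Ref. [5], the MFG equilibria are the bounded forward orbits in $|m|\le1$ of
$$
\dot m=B(m,h):=2(\sinh h-m\cosh h),\qquad
\dot h=D(m,h):=rh+2\sinh h-Km. \tag{5}
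$$
Note that $B=2\sqrt{1-m^2}\,\sinh(h-\operatorname{artanh}m)$ for $|m|<1$.

We use the following facts from Ref. [5]. Put $F(m)=D(m,\operatorname{artanh}m)$ and $\beta_c=2(r+2)/J$. The largest zero $m_*$ of the odd function $F$ is $0$ for $\beta\le\beta_c$ and positive for $\beta>\beta_c$. Moreover, $F<0$ on $(0,m_*)$ and $F>0$ on $(m_*,1)$. The fixed points are the origin and $\pm(m_*,h_*)$, with $h_*=\operatorname{artanh}m_*$. The origin is a source for $\beta>\beta_c$. The eigenvalues at $(m_*,h_*)$ are $-\gamma$ and $r+\gamma$, where
$$
\gamma=\frac12\Big(\sqrt{r^2+8\sqrt{1-m_*^2}\,F'(m_*)}-r\Big) \tag{6}
$$
is positive except at $\beta_c$, where it vanishes.

Let $\Gamma$ consist of $(m_*,h_*)$ and all points with $|m|\le1$ whose forward orbit converges to it with $B\ne0$ at all times.

**Proposition 1.** *The set $\Gamma$ is the graph of a $C^1$ function $H$ with $|H|\le\ln(K+1)$, and $H(x)-\operatorname{artanh}x$ has the sign of $m_*-x$. For $\beta\le\beta_c$ its domain is $[-1,1]$, and we set $\zeta=0$. For $\beta>\beta_c$ its domain is $(-\zeta,1]$ for some $0\le\zeta<m_*$.*

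*If $K>(r+4)^2/8$, then $\zeta>0$. If $r\le12$ and $K\le(r+4)^2/8$, or if $r>12$ and $K\le4(r-4)$, then $\zeta=0$.*

The proof is in Appendix A. From a magnetization in $(-\zeta,\zeta)$, the MFG can relax monotonically to either ordered state. This is the overlap of "history versus expectations" [15]. The node–focus threshold $(r+4)^2/8$ also appears in Ref. [4].

For $|\xi|\le\zeta$, define
$$
H_\xi(x)=\begin{cases}H(x),&x>\xi,\\ -H(-x),&x<\xi.\end{cases}
$$
Let $I_\xi$ be the primitive of $\operatorname{artanh}-H_\xi$ on $[-1,1]$ whose minimum is zero. We also put
$$
I(x)=\int_{m_*}^x\big(\operatorname{artanh}y-H(y)\big)\,dy,\qquad -\zeta\le x\le1, \tag{7}
$$
so that $I_0(m)=I(|m|)$.

## III. Ising game with many players

### A. Free energy and metastability

**Theorem 1.** *Fix $r,J,\beta>0$ and choose any symmetric equilibrium for each $N$. Every subsequence has a further subsequence and a number $\xi\in[-\zeta,\zeta]$, called the watershed, for which the following hold.*

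*(i) $h_k-H_\xi(x_k)\to0$ uniformly for $x_k$ in compact subsets of $[-1,1]\setminus\{\xi\}$.*

*(ii) $\max_j\big|N^{-1}\ln\pi_j+I_\xi(m_j)\big|\to0$.*

*(iii) If $\beta>\beta_c$, then $N^{-1}\ln\tau_N\to I(|\xi|)>0$.*

*If $\zeta=0$, or if the equilibria are flip-invariant, these statements hold along the whole sequence with $\xi=0$.*

The proof is in Appendices B and C. By (ii), the stationary law concentrates on $\{\pm m_*\}$, so the bifurcation of Ref. [5] is a phase transition of every sequence of symmetric equilibria. For $\xi\ne0$, the free energy $I_\xi$ vanishes only at $-\operatorname{sgn}(\xi)m_*$. For $|\xi|<\zeta$, the top of its barrier is a corner, unlike the smooth Curie–Weiss barrier.

The theorem also determines the dynamics. The drift of $M_N$ at $m_j$ is
$$
(1-m_j)e^{h_j}-(1+m_j)e^{-h_{j-1}}. \tag{8}
$$
It converges locally uniformly to $B(m,H_\xi(m))$ away from $\xi$, and the martingale part has variance $O(t/N)$. Suppose $M_N(0)\to m_0\ne\xi$. Doob's and Gronwall's inequalities, used as in Ref. [16], show that $M_N(t)$ converges in probability, uniformly on bounded time intervals, to the solution of $\dot m=B(m,H_\xi(m))$. This is the monotone MFG equilibrium that ends at $\operatorname{sgn}(m_0-\xi)m_*$.

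### B. Pinning of the watershed

The symmetry of the costs, and the finite-horizon results [10,11], suggest that $\xi$ should always vanish. At low temperature this is false.

**Theorem 2.** *Fix $r,J>0$ and $\xi_0\in(0,1)$. For every sufficiently large $\beta$ there is an $N_0$ with the following property. For $N\ge N_0$, one can assign a symmetric equilibrium to each $k_0$ with $|x_{k_0}|\le\xi_0$, and these equilibria are distinct. Whenever $x_{k_0(N)}\to\xi$, the assigned equilibria satisfy (i)–(iii) of Theorem 1 with watershed $\xi$.*

The proof is in Appendix D. There are thus at least $\lfloor\xi_0N\rfloor$ symmetric equilibria, and the relaxation rates fill the interval $[I(\xi_0),I(0)]$. From any $|m_0|<\xi_0$, both monotone MFG equilibria are limits of exact Nash equilibria. In particular, at low enough temperature a 99% majority can be overturned with probability tending to one. Since $\zeta<1$, the range of watersheds in Theorem 1 is asymptotically sharp as $\beta\to\infty$.

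The mechanism is that a player who sees exactly $k_0$ up spins decides the final state of the population. That player is comparatively indifferent, with $h_{k_0}=O(1)$. At the neighboring counts the fields are about $\pm\ln K$, and a single player has almost no influence on the outcome. The front therefore has no tendency to move. The effect resembles propagation failure in lattice reaction–diffusion equations [17].

### C. Fluctuations and critical slowing down

Let $\chi=2\sqrt{1-m_*^2}/\gamma$ for $\beta\ne\beta_c$. For $b\in\mathbb R$, define the probability measure $\nu_b$ and the number $\Lambda(b)$ by
$$
\nu_b(dy)\propto\exp\Big(\frac{b}{4r}y^2-\frac{r+3}{12r}y^4\Big)dy,\qquad
\Lambda(b)=\inf_{\varphi\in H^1(\nu_b)}\frac{2\int\varphi'^2\,d\nu_b}{\operatorname{Var}_{\nu_b}\varphi}>0 .
$$

**Theorem 3.** *For any sequence of symmetric equilibria, with $M_N$ distributed according to $\pi$, the following hold.*

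*(i) For fixed $\beta<\beta_c$, $\sqrt N M_N\Rightarrow\mathcal N(0,\chi)$ and $\tau_N\to1/\gamma$.*

*(ii) For $\beta=\beta_c+b/(J\sqrt N)$, $N^{1/4}M_N\Rightarrow\nu_b$ and $\tau_N/\sqrt N\to1/\Lambda(b)$.*

*(iii) For fixed $\beta>\beta_c$, $\sqrt N(|M_N|-m_*)\Rightarrow\mathcal N(0,\chi)$.*

The proof is in Appendix E. As $\beta\uparrow\beta_c$, we have $1/\gamma\sim r/[J(\beta_c-\beta)]$, which is the relaxation time of Ref. [5]. Part (ii) describes the cutoff of this divergence at finite $N$. The constant $\Lambda(b)$ is the spectral gap of the normal form of Ref. [5] with noise added,
$$
dY=\Big(\frac brY-\frac{2(r+3)}{3r}Y^3\Big)dt+2\,dW .
$$

## IV. Conclusion

For stationary, permutation-symmetric equilibria, the finite-player Ising game has the critical point and order parameter predicted by its MFG. Its free energy and metastable relaxation depend on one more quantity, the watershed. At low temperature the game leaves this quantity undetermined over almost the whole range of magnetizations.

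We have not determined the exact set of watersheds at intermediate temperatures, or the subexponential factor in $\tau_N$. Equilibria that depend on time or on the identities of the players are also outside our results.

## Appendix A: Proof of Proposition 1

**Local structure.** Consider the extended system
$$
\dot m=B(m,h),\qquad \dot u^\pm=ru^\pm-f^\pm(m,h),\qquad h=u^--u^+, \tag{A1}
$$
which projects onto Eq. (5). A bounded forward orbit of Eq. (5) has exactly one bounded lift,
$$
u^\pm(t)=\int_t^\infty e^{-r(s-t)}f^\pm(m(s),h(s))\,ds. \tag{A2}
$$
At the fixed point over $m_*$, the eigenvalues are $-\gamma$, $r+\gamma$, and $r$. The first eigenvector has a nonzero $m$-component, because $\partial_hB>0$.

For $\beta\ne\beta_c$ we apply the stable manifold theorem. At $\beta_c$ we apply the center manifold theorem [18], with $\beta$ as an additional variable. In both cases we obtain a locally invariant $C^5$ graph $u^\pm=\hat u^\pm(x)$ that contains every forward orbit staying near the fixed point. With $\hat h=\hat u^--\hat u^+$, invariance means
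$$
r\hat u^\pm-f^\pm(x,\hat h)=B(x,\hat h)\,\partial_x\hat u^\pm,\qquad D(x,\hat h)=B(x,\hat h)\,\partial_x\hat h. \tag{A3}
$$
On the center manifold, put $\epsilon=(\beta-\beta_c)J$. Comparing Taylor coefficients in Eq. (A3) gives
$$
\hat h(x)-\operatorname{artanh}x=\frac{\epsilon}{2r}x-\frac{r+3}{3r}x^3+O(x^4+\epsilon^2), \tag{A4}
$$
in agreement with Ref. [5]. The flow on the graph is thus attracting at $\beta_c$ as well. For every $\beta$, exactly two nonconstant orbits converge to $(m_*,h_*)$, one from each side.

**Continuation.** Follow these orbits backward while $B\ne0$ and $|m|\le1$. They stay in the backward-invariant region $|rh+2\sinh h|\le K$, which gives the bound on $H$. Each either reaches $|m|=1$ or ends, in finite or infinite time, on the curve $B=0$.

On that curve $\dot B=F(m)\,\partial_hB$. Hence the right branch, where $B<0$, could end only where $F\le0$, and so it reaches $m=1$. By reflection, this settles the case $\beta\le\beta_c$. For $\beta>\beta_c$, the left branch can end only where $F\ge0$, and hence at some $m\le0$.

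To bound this endpoint, we use a two-state analogue of Höfer's Lyapunov functional [19]:
$$
\mathcal E=\frac K2m^2+2(\cosh h-m\sinh h)-r\int_0^m\operatorname{artanh}y\,dy,\qquad
\dot{\mathcal E}=rB\,(h-\operatorname{artanh}m).
$$
Along the left branch, $\mathcal E$ increases strictly to $\mathcal E(m_*,h_*)$. On the line $m=-m_*$ its minimum is $\mathcal E(-m_*,-h_*)=\mathcal E(m_*,h_*)$. The closure of the branch therefore avoids this line, and $0\le\zeta<m_*$.

**Conditions on $\zeta$.** If $\zeta=0$, the left branch approaches the origin monotonically in backward time. This is impossible for $K>(r+4)^2/8$, where the origin is a focus.

For the last assertion, take $q=\max\{4/(r+4),1/4\}<1$. On the ray $m=qh$, $h>0$,
$$
\frac d{dt}(qh-m)=\big[q(r+4)-Kq^2-2\big]h+2\sum_{j\ge1}\frac{q(2j+2)-1}{(2j+1)!}h^{2j+1}.
$$
This is positive in the stated ranges of $K$. In those ranges $(m_*,h_*)$ is therefore never on the ray. Since $m_*/h_*\to1$ as $\beta\downarrow\beta_c$, continuity gives $qh_*-m_*<0$. If $\zeta>0$, the orbit from $(0,H(0))$ would have to cross the ray in the forbidden direction. ∎

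We write $U^\pm(x)$ for the value of the lift (A2) at the point $(x,H(x))$.

## Appendix B: Estimates for the HJB equation

Constants $C,c>0$ are independent of $N$ and of the field. Here and in Appendix C, we allow the inverse temperature to depend on $N$, provided it converges to $\beta$. We consider solutions of Eq. (2) with $|\tilde h_k|\le K/r$, and put
$$
\theta_k=\max_\pm|\nabla u_k^\pm|.
$$
The left side of Eq. (2) is bounded. Near $x=-1$ we have $\mu_k^\pm/\lambda_k^\pm\le1/2$, and $\mu_0^\pm=0$. Iteration and reflection give
$$
\theta_k\le C/N\qquad\text{for }|x_k|\ge1-c. \tag{B1}
$$

### 1. Monotone approximation

On $\{1,\dots,n\}$, define the birth–death generator
$$
\mathcal Lz_j=(n-j)e^{\tilde h_j}\nabla z_j-(j-1)e^{-\tilde h_{j-1}}\nabla z_{j-1}.
$$
Since $\partial_hD\ge r$, the equation
$$
D(m_j,z_j)=\mathcal Lz_j \tag{B2}
$$
obeys the comparison principle. By Perron's method it has a unique solution, which lies between the sub- and supersolutions $\mp K/r$.

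**Lemma 1.** *The solution $z$ is increasing, and*
$$
|h_j-z_j|+|h_{j-1}-z_j|\le2\theta_{j-1}+CN^{-1/2}.
$$

*Proof.* Write $D_j=D(m_j,z_j)$ and suppose $\nabla z_j\le0$. Then $D_{j+1}<D_j$, so $D_{j+1}<0$ or $D_j>0$. In the first case, Eq. (B2) forces $j+1<n$ and $\nabla z_{j+1}<0$, whence $D_{j+2}<0$. Iterating gives a contradiction at $n$. The second case gives a contradiction at $1$ in the same way.

Next we compare the two values at the same *total* number of up spins. Put $w_j=u_j^--u_{j-1}^+$. It differs from each of $h_j$ and $h_{j-1}$ by at most $\theta_{j-1}$. Applying $\mathcal L$ to $j\mapsto u_j^-$ or to $j\mapsto u_{j-1}^+$ gives the corresponding right side of Eq. (2), up to $O(\theta_{j-1})$. Both results are therefore bounded, and subtraction gives
$$
D(m_j,w_j)=\mathcal Lw_j+O(\theta_{j-1}).
$$
Let $V_j=(u_j^-)^2+(u_{j-1}^+)^2$. Expanding the squares and using Eq. (B1), we obtain
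$$
\mathcal LV_j\ge c(j-1)(\nabla u^-_{j-1})^2+c(n-j)(\nabla u^+_{j-1})^2-C\ge c'N\theta_{j-1}^2-C'.
$$
For all $\theta\ge0$, the quantity $C\theta-c'\sqrt N\theta^2$ is at most $O(N^{-1/2})$. Thus, for a large constant $C_1$, the function $w-N^{-1/2}(C_1-V)$ is a subsolution of Eq. (B2), and $w+N^{-1/2}(C_1-V)$ is a supersolution. Comparison gives $|w-z|\le CN^{-1/2}$. ∎

### 2. Following a mean-field orbit

A *limit* is a point $(x,\eta)=\lim(x_{k_N},h_{k_N})$, taken along a subsequence with $0\le k_N<n$. It is *regular* if $\theta_{k_N}\to0$. It is *moving* if it is regular and $B(x,\eta)\ne0$.

**Lemma 2.** *Let $(x,\eta)$ be a moving limit with $B>0$, and assume $\tilde h_k=h_k$ for $k\ge k_N$. Then $(x,\eta)\in\Gamma\cup(-\Gamma)$, and $h$ is nondecreasing along its forward orbit. For each $t'<\infty$ there is a $q<1$ such that, for $k\ge k_N$ with $x_k\le m(t')$ and for large $N$,*
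$$
\theta_k\le q^{k-k_N}\theta_{k_N}+C/N. \tag{B3}
$$
*On this range, $h_k$ and $u_k^\pm$ converge uniformly to the orbit and its lift (A2), regarded as functions of $m$. The reflected statement holds for $B<0$.*

*Proof.* Pass to a subsequence along which $u^\pm_{k_N}$ converge, and start Eq. (A1) from the limit. Let $t_1$ be the supremum of times up to which this orbit exists with $B>0$. Fix $t'<t_1$ and a compact neighborhood $\mathcal T$ of the arc $\{(m(t),h(t)):0\le t\le t'\}$ on which $B>0$. On $\mathcal T$ we have $(1+m)e^{-h}\le q_0(1-m)e^h$ for some $q_0<1$.

Suppose $(x_{k-1},h_{k-1})\in\mathcal T$ and $\theta_{k-1}$ is small. The fields are bounded, so Eq. (2) gives $\theta_k\le C(\theta_{k-1}+1/N)$. Thus $h_k$ and $h_{k+1}$ are close to $h_{k-1}$, and $\mu_k^\pm/\lambda_k^\pm\le q$ for a fixed $q\in(q_0,1)$. Equation (2) now gives $\theta_k\le q\theta_{k-1}+C/N$. By induction, Eq. (B3) holds until $(x_k,h_k)$ leaves $\mathcal T$.

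Put $\varepsilon_k=N^{-1}+\theta_{k-1}+\theta_k$, $B_k=B(x_k,h_k)$, and $s_k=(1+x_k)e^{-h_k}/B_k$. Then $s_k-s_{k-1}=O(\varepsilon_k)$, and dividing Eq. (2) by $NB_k/2$ gives
$$
\frac2N\,\frac{ru_k^\pm-f^\pm(x_k,h_k)}{B_k}
=\nabla u_k^\pm+s_k\nabla u_k^\pm-s_{k-1}\nabla u_{k-1}^\pm+O(\varepsilon_k^2).
$$
On summation, the terms containing $s$ telescope to $o(1)$, and $\sum\varepsilon_k^2\to0$ by Eq. (B3). What remains is the summed Euler scheme for $B\,du^\pm/dx=ru^\pm-f^\pm$. By the discrete Gronwall inequality, the scheme converges uniformly to the orbit and stays in $\mathcal T$ for $x_k\le m(t')$.

It follows that $u^\pm(t)$ are bounded on $[0,t_1)$. By Lemma 1, $h(t)$ is nondecreasing, so $D\ge0$. If $t_1<\infty$, then at $t_1$ we have $B=0$ and $\dot B=D\,\partial_hB\le0$, so $D=0$. The orbit of Eq. (5) would reach a fixed point in finite time, which is impossible.

Hence $t_1=\infty$, and the monotone bounded orbit converges to a fixed point. That point is not a source, so it is $\pm(m_*,h_*)$. Boundedness identifies $u^\pm$ with Eq. (A2), independently of the extracted subsequence. ∎

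### 3. Microscopic layers

Suppose $x_{k_N}\to x\in(-1,1)$. Along a subsequence, for every $j\in\mathbb Z$,
$$
u^\pm_{k_N+j}\to\bar u_j^\pm,\qquad \tilde h_{k_N+j}\to g_j+\operatorname{artanh}x .
$$
Dividing Eq. (2) by $N$ gives $\nabla\bar u_j^+=e^{-g_j-g_{j+1}}\nabla\bar u_{j-1}^+$ and $\nabla\bar u_j^-=e^{-g_{j-1}-g_j}\nabla\bar u_{j-1}^-$. Thus there are constants $A,A'$ and a positive sequence $R$ with
$$
\nabla\bar u_j^+=-AR_{j+1},\qquad \nabla\bar u_j^-=A'R_j,\qquad R_{j+1}=R_je^{-g_j-g_{j+1}}. \tag{B4}
$$

**Lemma 3.** *Suppose $\tilde h=h$, $x_{k_N}\to x$, and $\theta_{k_N}\ge c$. Then, along a subsequence, there are two moving limits over $x$, one with $B>0$ and one with $B<0$.*

*Proof.* By Eq. (B1), $|x|<1$. In Eq. (B4) we have $(A,A')\ne(0,0)$, so boundedness of $\bar u^\pm$ gives $\sum_jR_j<\infty$. Since $\tilde h=h$,
$$
\nabla g_j=AR_{j+1}+A'R_j .
$$
The limits $g_{\pm\infty}$ therefore exist, and their difference is $(A+A')\sum_jR_j$. Summability of $R$ requires $g_{-\infty}\le0\le g_{+\infty}$, so $A+A'\ge0$. Summing from either end gives
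$$
g_{-\infty}+AR_j\le g_j\le g_{+\infty}+AR_j .
$$
If $g_{+\infty}=0$, then $\ln(R_j/R_0)\ge-2|A|\sum_iR_i$ for all $j>0$, which contradicts summability. The same argument for $j<0$ excludes $g_{-\infty}=0$. The required limits are obtained along $k_N\pm j_N$, with $j_N\to\infty$ slowly enough. ∎

## Appendix C: Proof of Theorem 1

**Part (i).** Every moving limit lies on $\Gamma\cup(-\Gamma)$. This set has two points over the same $x$ only if $|x|<\zeta$. By Lemma 3, every limit with $|x|\ge\zeta$ is therefore regular.

The limits along $k=0$ and $k=n-1$ are moving, so Lemma 2 gives (i) on $|x|>m_*$. Over $\pm m_*$ there is no moving limit, so the only limits there are $\pm(m_*,h_*)$. For $\beta\le\beta_c$ this proves (i), uniformly on $[-1,1]$.

Let $\beta>\beta_c$, and let $E\subset(-m_*,m_*)\setminus\{0\}$ be a nondegenerate compact interval. We claim that every subsequence has a moving limit over $E$. Otherwise, Lemma 3 gives $\theta_k\to0$ uniformly on $E$, and then also $B(x_k,h_k)\to0$. By Lemma 1, $z_j-\operatorname{artanh}m_j\to0$ uniformly there, and so $\nabla z_j\to0$.

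Multiply Eq. (B2) by $2/N$ and sum over the interior sites of $E$. The left side tends to $\int_EF\ne0$. The right side equals
$$
\sum_j\big[B(x_j,h_j)+O(1/N)\big]\nabla z_j+o(1),
$$
which tends to zero because $z$ is increasing and bounded. This contradiction proves the claim.

By a diagonal argument, choose one subsequence along which moving limits exist over a dense subset of $(-m_*,m_*)$. A limit over $x$ with $B>0$ lies on $\Gamma$, and it forces locally uniform convergence to $H$ on $(x,m_*)$. A limit over $x'$ with $B<0$ forces convergence to $-H(-\,\cdot\,)$ on $(-m_*,x')$. These two functions give opposite signs of $B$, so $x'\le x$. By density, a single point $\xi$ separates the two kinds of limits. The domains of the graphs give $|\xi|\le\zeta$. This proves (i).

The function $B(x,H_\xi(x))$ changes from negative to positive only at $\xi$. For flip-invariant equilibria it is odd, so $\xi=0$. When $\xi=0$ for every subsequence, the whole sequence converges. For later use, we record that, whatever the watershed,
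$$
\theta_k\to0\quad\text{and}\quad h_k-H(x_k)\to0\quad\text{uniformly near }m_*. \tag{C1}
$$

**Part (ii).** Stirling's formula gives, uniformly in $j$,
$$
\frac1N\ln\binom Nj=\ln2-\int_0^{m_j}\operatorname{artanh}y\,dy+o(1).
$$
Part (i) and boundedness give $\frac2N\sum_{k<j}h_k=\int_{-1}^{m_j}H_\xi+o(1)$, again uniformly. Inserting both in Eq. (3) and normalizing the $N+1$ terms proves (ii).

**Part (iii).** By reflection, assume $\xi\ge0$. The function $I_\xi$ has local minima at $\pm m_*$ and a local maximum at $\xi$, and it is monotone on the four intervals these points determine. Moreover,
$$
I_\xi(\xi)-I_\xi(\pm m_*)=I(\pm\xi),\qquad I_\xi(-m_*)=0 .
$$
By (ii), $c_k=e^{-NI_\xi(x_k)+o(N)}$ uniformly. We use the standard resistance bounds for birth–death chains (cf. [14]).

Let $j_\pm$ be sites nearest to $\pm m_*$, and let $\mathcal R(j)$ be the sum of $1/c_k$ over the edges between $j_-$ and $j$. By Cauchy–Schwarz,
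$$
\operatorname{Var}_\pi\varphi\le\sum_j\pi_j(\varphi_j-\varphi_{j_-})^2\le\mathcal D(\varphi)\sum_j\pi_j\mathcal R(j).
$$
For $x$ between $-m_*$ and $m$, we have $I_\xi(x)-I_\xi(m)\le I(\xi)$. Hence $\tau_N\le e^{NI(\xi)+o(N)}$.

Conversely, take $\varphi_j=\mathcal R(j)/\mathcal R(j_+)$ between $j_-$ and $j_+$, extended by $0$ and $1$ outside. Then $\mathcal D(\varphi)=1/\mathcal R(j_+)$ and $\operatorname{Var}_\pi\varphi\ge\pi_{j_-}\pi_{j_+}$. Therefore $\tau_N\ge\pi_{j_-}\pi_{j_+}\mathcal R(j_+)=e^{NI(\xi)+o(N)}$. ∎

## Appendix D: Proof of Theorem 2

We constrain the field to have a front at $k_0$, find a fixed point, and show that no constraint is active. In this Appendix, $O(\cdot)$ refers to $K\to\infty$, uniformly in $|\xi|\le\xi_0$. Constants $C$ may depend on $K$, and $o(1)$ refers to $N\to\infty$.

**Step 1: the constrained problem.** Fix $\xi_0<\sigma_1<\sigma<1$. Choose a smooth nondecreasing function $y$ on $[-\xi_0,1]$ that is constant near $[\sigma,1]$ and satisfies $y(x)\le(x+\sigma_1)/2$, with equality for $x\le\sigma_1$. Then
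$$
0<y<x+(1-x)y' .
$$
Indeed, the gap in the second inequality is $(1-\sigma_1)/2$ for $x\le\sigma_1$, and $y<x$ for $x>\sigma_1$. Choose $\delta>0$ with $e^\delta y<x+(1-x)y'$, and set $a(x)=\ln(Ky(x))$. For large $K$,
$$
B(x,a)a'-D(x,a+\delta)=K\big[x+(1-x)y'-e^\delta y\big]+O(\ln K)\ge1. \tag{D1}
$$
We also take $K$ so large that $\sigma<m_*$ and $\frac12\ln K<a<K/r$.

Consider the box of fields with $|\tilde h_k|\le K/r$ and
$$
\begin{aligned}
\tilde h_k&\ge a(x_k)&&(k>k_0,\ x_k\le\sigma),\\
|\tilde h_{k_0}|&\le\tfrac12\ln K,\\
\tilde h_k&\le-a(-x_k)&&(k<k_0,\ x_k\ge-\sigma).
\end{aligned} \tag{D2}
$$
By Brouwer's theorem, some $\tilde h$ in this box is the coordinatewise projection of its own best response $h$ onto the box.

We show that $\tilde h=h$ for large $N$, uniformly in $k_0$. Suppose not, and take a sequence of counterexamples with $x_{k_0}\to\xi$.

**Step 2: away from the front.** Let $k_1$ be the last index with $x_{k_1}\le\sigma$. On $k_0+2\le k<k_1$, Eq. (D2) makes the ratio of downward to upward rates $O(K^{-2})$, both in Eq. (2) and in $\mathcal L$. For large $K$ this ratio is at most $1/2$. Thus
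$$
\theta_k\le C\big(2^{-(k-k_0)}+N^{-1}\big)\qquad(k_0\le k<k_1). \tag{D3}
$$
For $j>k_0$, define
$$
\underline z_j=a(m_j)+\delta-C_1\,2^{-(\min\{j,k_1\}-k_0)},
$$
with $C_1$ so large that $\underline z_{k_0+1}\le-K/r$.

For $j\ge k_0+2$, applying $\mathcal L$ to the last term, sign included, gives a nonnegative result, except for an exponentially small error at $k_1$. Since $a'\ge0$ and $a'=0$ near $[\sigma,1]$, Eq. (D2) gives
$$
\mathcal L\underline z_j\ge B(m_j,a(m_j))\,a'(m_j)-o(1).
$$
By Eq. (D1), $\underline z$ is a subsolution of Eq. (B2) for $j\ge k_0+2$. Comparison gives $z_j\ge\underline z_j$.

Lemma 1 and Eq. (D3) now yield
$$
h_k\ge a(x_k)+\delta-C2^{-(k-k_0)}-o(1)\qquad(k_0<k\le k_1). \tag{D4}
$$
The reflected bound holds on the left. Hence there is a fixed $L$ such that $\tilde h_k=h_k$ whenever $|k-k_0|\ge L$ and $N$ is large.

**Step 3: the values on the two sides.** Take the local limit (B4) centered at $k_0$. If $j_N\to\infty$ slowly, Eqs. (D3) and (D4) show that $k_0+j_N$ gives a moving limit with $B>0$. Lemma 2 applies, and the orbit ends at $m_*$ because $\xi>-m_*$. Together with the reflected argument, this gives
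$$
\bar u^\pm_{+\infty}=U^\pm(\xi),\qquad \bar u^\pm_{-\infty}=U^\mp(-\xi),\qquad H(\pm\xi)\ge a(\pm\xi)+\delta. \tag{D5}
$$
Lemma 2 also shows that $H$ is nondecreasing and $|rU^+|\le K/2$ on $[-|\xi|,|\xi|]$. On this interval, therefore, $1/B(x,H)=O(1/K)$ and $rU^+-f^+=O(K)$. Since $B\,\partial_xU^+=rU^+-f^+$, we conclude that
$$
Z:=U^+(-\xi)-U^+(\xi)=O(1).
$$

**Step 4: inside the front.** By Eqs. (B4) and (D2), $R_{\pm1}/R_0=O(K^{-1/2})$, and each further outward step multiplies $R$ by $O(K^{-2})$. Normalize $\sum_jR_j=1$. Then $\sum_{j\ne0}R_j=O(K^{-1/2})$.

Equation (D5) gives $A=H(-\xi)+Z$ and $A'=H(\xi)-Z$. Both are $O(\ln K)$ by Proposition 1. Summing Eq. (B4), we find
$$
\lim_Nh_{k_0+j}=Z+A'\sum_{i<j}R_i-A\sum_{i>j}R_i
=O\Big(\frac{\ln K}{\sqrt K}\Big)+\begin{cases}H(\xi),&j>0,\\ Z,&j=0,\\ -H(-\xi),&j<0.\end{cases}
$$
For large $K$, the error is smaller than $\delta$ and $|Z|+\delta<\frac12\ln K$. By Eq. (D5), the best response then satisfies Eq. (D2) strictly at the finitely many sites $|k-k_0|<L$, for large $N$. Thus $\tilde h=h$, a contradiction.

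The boxes for different $k_0$ are disjoint, because $a>\frac12\ln K$. Finally, Eq. (D2) keeps $B(x_k,h_k)$ bounded away from zero, negative to the left of $k_0$ and positive to its right, within $[-\sigma,\sigma]$. Every subsequential watershed therefore equals $\xi$. ∎

## Appendix E: Proof of Theorem 3

### 1. Convergence rate near the fixed point

Let $\hat u^\pm$ and $\hat h$ be the functions of Appendix A. In the critical window we use the center manifold at the $N$-dependent temperature, while $m_*=0$ and $H$ refer to $\beta_c$. Put $\Omega_l=[m_*-l\rho,m_*+l\rho]$.

At the fixed point, $\partial_mB+H'\partial_hB=-\gamma$ and $\partial_mB+\partial_hD=r$. Hence $\partial_hD-H'\partial_hB=r+\gamma$. Choose $\rho$ so small that this expression, evaluated along $H$, exceeds $r/2$ on $\Omega_4$, and that Eq. (C1) holds there.

**Lemma 4.** *We have $|h_k-\hat h(x_k)|\le C/N$ for $x_k\in\Omega_1$.*

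*Proof.* Let $\Theta=N^{-1}+\max\{\theta_k:x_k\in\Omega_3\}$, which tends to zero. Subtracting the two equations (2) gives
$$
D(x_k,h_k)=P_k\nabla h_k-Q_k\nabla h_{k-1}, \tag{E1}
$$
where, with $\phi(d)=(e^d-1)/d$,
$$
P_k=(n-k)e^{h_k}\big[1-\phi(\nabla h_k)\nabla u_k^+\big],\qquad
Q_k=ke^{-h_k}\big[1+\phi(\nabla h_{k-1})\nabla u_{k-1}^-\big].
$$
Let $\mathcal A$ be the operator on the right of Eq. (E1) or of Eq. (2), with its coefficients frozen. At interior sites of $\Omega_3$ its rates are positive for large $N$. For any $\psi$ with Lipschitz derivative,
$$
\mathcal A\psi(x_k)=B(x_k,h_k)\psi'(x_k)+O(\Theta). \tag{E2}
$$

We use the following maximum principle for $l=1,2$. Suppose $w$ is uniformly bounded and $\mathcal Aw_k=\kappa_kw_k+O(\Theta)$ inside $\Omega_{l+1}$, with $\kappa_k\ge c$. Then $|w|\le C\Theta$ on $\Omega_l$. To prove it, choose $\psi=C_1(|x-m_*|-l\rho)_+^2$ so that $\psi\ge|w|$ at the end sites. The drift points inward wherever $\psi'\neq0$, so $\mathcal A\psi\le C\Theta$. At a positive maximum of $\pm w-\psi$ we then have $\pm\kappa_kw_k\le C\Theta$, as required.

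Apply this first to $w=h-\hat h$. Equations (A3), (E1), and (E2), with the mean value theorem, give the hypothesis with $\kappa_k\ge r/4$. Thus $|h-\hat h|\le C\Theta$ on $\Omega_2$. Equations (2), (A3), and (E2) now give the hypothesis for $w=u^\pm-\hat u^\pm$ with $\kappa_k=r$. Hence
$$
|u_k^\pm-\hat u^\pm(x_k)|\le C_0\Theta\qquad\text{on }\Omega_1. \tag{E3}
$$

It remains to show that $\Theta=O(1/N)$. Suppose $N\Theta\to\infty$ along a subsequence, with the maximum attained at $k_N$ by $u=u^+$ or $u=u^-$. If $x_{k_N}$ had a limit other than $m_*$, we could start Eq. (B3) farther out in $\Omega_4$ and obtain $\theta_{k_N}=O(1/N)$. So $x_{k_N}\to m_*$.

For each fixed $j$, the ratio of the two rates in Eq. (2) at $k_N+j$ then tends to one. Consequently $\nabla u_{k_N+j}=\nabla u_{k_N}+o(\Theta)$, and
$$
|u_{k_N+j}-u_{k_N}|=(j+o(1))\Theta .
$$
Equation (E3) bounds the left side by $2C_0\Theta+O(j/N)$. Taking $j>2C_0$ gives a contradiction. ∎

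### 2. Stationary law

By Theorem 1(ii), proved above also for convergent temperatures, the mass outside $\Omega_1\cup(-\Omega_1)$ tends to zero. Put $\hat I(m)=\int_{m_*}^m(\operatorname{artanh}-\hat h)$. Equation (3) and Lemma 4 give
$$
\ln\frac{\pi_j}{\pi_l}=-N\big[\hat I(m_j)-\hat I(m_l)\big]+O(|m_j-m_l|)\qquad(m_j,m_l\in\Omega_1). \tag{E4}
$$

Away from criticality, $B(x,\hat h(x))$ has slope $-\gamma$ at $m_*$, so $\hat I''(m_*)=1/\chi$. For small $\rho$ we also have $\hat I(m)\ge c(m-m_*)^2$ on $\Omega_1$. In the critical window, Eq. (A4) gives
$$
N\hat I(N^{-1/4}y)\to-\frac b{4r}y^2+\frac{r+3}{12r}y^4
$$
locally uniformly, with the lower bound $cy^4-C$ throughout $\Omega_1$.

Dominated convergence in Eq. (E4) proves the stated limit laws conditionally on $\Omega_1$, with locally uniform convergence of the rescaled densities. Reflection treats $-\Omega_1$. This proves all three distributional statements.

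### 3. Relaxation time

Take $\ell=N^{-1/2}$ in case (i) and $\ell=N^{-1/4}$ in case (ii). Put $y_j=m_j/\ell$, with mesh $d=2/(N\ell)$, and $T=N\ell^2$. Let $\nu$ be the limit law of $M_N/\ell$, and let $\Lambda=\inf2\int\varphi'^2d\nu/\operatorname{Var}_\nu\varphi$. We show that $T/\tau_N\to\Lambda$. In case (i), $\Lambda=2/\chi=\gamma$ by the Gaussian Poincaré inequality.

The definition of $c_k$ gives
$$
Td^2c_k=(2+o(1))\pi_k\ \text{ for bounded }y_k,\qquad Td^2c_k\le C\min\{\pi_k,\pi_{k+1}\}\ \text{ for all }k. \tag{E5}
$$
Testing Eq. (4) with smooth compactly supported functions of $y$, which are dense in $H^1(\nu)$, yields $\limsup T/\tau_N\le\Lambda$.

For the reverse bound, let $\varphi_N$ minimize Eq. (4), with mean zero and variance one. Then $T\mathcal D(\varphi_N)\le C$. Along a subsequence realizing the lower limit, the linear interpolations converge locally uniformly and weakly in $H^1_{\rm loc}$ to some $\varphi$, and
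$$
2\int\varphi'^2d\nu\le\liminf T/\tau_N .
$$
We must check that no $L^2$ mass escapes to infinity.

Let $\mathcal G$ be the generator of the chain and $\psi(y)=\sqrt{1+y^2}$. On $\Omega_1$, the drift (8) equals $B(m,\hat h(m))+O(1/N)$ by Lemma 4. Outside $\Omega_1$ it points inward and is bounded away from zero. We use the slope $-\gamma$ in case (i) and Eq. (A4) in case (ii). The second-order Taylor term is $O(TNd^2)=O(1)$, so in both cases
$$
-T\mathcal G\psi\ge c|y|-C .
$$
Summation by parts, Cauchy–Schwarz, and Eq. (E5) give
$$
\sum_j\pi_j(-T\mathcal G\psi)_j\,\varphi_{N,j}^2
=T\sum_kc_k\nabla\psi_k\,\nabla(\varphi_N^2)_k
\le C\sqrt{T\mathcal D(\varphi_N)}\le C .
$$
Thus $\sum_j\pi_j|y_j|\varphi_{N,j}^2\le C$. The limit $\varphi$ therefore has mean zero and variance one under $\nu$. Hence $\liminf T/\tau_N\ge\Lambda$. The nonconstant function $\varphi$ attains the infimum, so $\Lambda>0$. ∎
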